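\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\sph{\mathbb{S}^{d-1}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\CR{\mathcal R}
\def\CE{\mathcal E}
\def\CH{\mathcal H}
\def\CV{\mathcal V}
\def\CM{\mathcal M}
\def\s{\sigma}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\proj{\operatorname{Proj}}
\def\dist{\operatorname{dist}}

\begin{document}
\title{Additive Ridge Functions and Convolutional Networks on Spheres: Exact Rates and Spatial Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deep convolutional networks constructed by Fang, Feng, Huang and Zhou for data on the sphere $\sph$ compute sums of $m$ ridge functions, with $m$ proportional to the depth. We determine how well such sums can approximate the Sobolev space $W^r_p(\sph)$ in $L_q$. The exact order is $m^{-(r-\kappa)/(d-2)}$ with $\kappa=(1/p-\max\{1/q,1/2\})_+$. For $q=\infty$ and for $q\le\max\{p,2\}$ this holds whenever the Sobolev embedding is compact. For the other $q$ it holds above an explicit threshold for $r$, which we show to be sharp when $q\le 2d-4$. Thus ridge functions on a sphere adapt to spatially inhomogeneous smoothness. For $p<2$ their $L_2$ error is smaller by the factor $m^{-(1/p-1/2)}$ than on a Euclidean ball of the same dimension, and smaller by the same factor than with any fixed directions. The proofs use the spherical maximal theorem to choose directions, and a counting argument for sparse sums of localized kernels to obtain lower bounds.
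\end{abstract}

\section{Introduction}

{\bf Deep convolutional neural networks} (CNNs) are often described as machines that first learn features of the data and then combine them. Approximation theory can make this description quantitative by asking how many features a given accuracy requires, and how much is gained by learning them. We study both questions for linear features of data on the unit sphere $\sph$ of $\RR^d$, $d\ge3$.

Let $\s(u)=\max\{u,0\}$ and $2\le S\le d$. The deep CNN of \cite{Zhou, FFHZ} starts from $h^{(0)}(x)=x$ and has the layers
$$
h^{(j)}(x)=\s\left(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\right)\in\RR^{d+jS},\qquad j=1,\ldots,J,
$$
where each filter $w^{(j)}$ is supported in $\{0,\ldots,S\}$. {\bf Downsampling} keeps every $d$-th entry of the last layer, which gives the features $u_j(x)=(h^{(J)}(x))_{jd}$. One further layer, with $2N+3$ neurons for each feature, produces
\begin{equation}\label{output}
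\sum_{j=1}^{\lfloor (d+JS)/d\rfloor}\ \sum_{i=1}^{2N+3}c_{j,i}\,\s\left(u_j(x)-b_{j,i}\right).
\end{equation}
In the constructions of Fang, Feng, Huang and Zhou \cite{FFHZ}, the biases make every $u_j$ an affine function of $x\in\sph$. We denote by $\mathfrak H_{J,N}$ the set of all outputs \eqref{output} with this property. They belong to the following class, as do the outputs of shallow networks with any continuous activation function.

\begin{definition}
For $Y=(y_1,\ldots,y_m)\in(\sph)^m$, let $\CR_Y$ be the space of {\bf additive ridge functions}
$$
h(x)=\sum_{j=1}^m g_j(\la y_j,x\ra),\qquad x\in\sph,
$$
with bounded Borel profiles $g_j:[-1,1]\to\RR$. Let $\CR_m$ be the union of these spaces over all $Y$. We put $\CR_0=\{0\}$, and $\CR_m=\CR_{\lfloor m\rfloor}$ for real $m>0$.
\end{definition}

The move to the sphere in \cite{FFHZ} was prompted by a mismatch in \cite{Zhou}, where smoothness is measured in $L_2$, the error is measured in $L_\infty$, and a large regularity index is needed. The authors of \cite{FFHZ} avoided the mismatch by assuming $f\in W^r_\infty(\sph)$. They asked for the optimal rate when $r$ is small, and for results in $L_p$. Their work also raises a more basic question: is the sphere only convenient for the analysis, or do networks really approximate better there?

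In this paper we find the exact cost of the mismatch on the sphere, and it is smaller than in Euclidean space. The reason is geometric. A ridge function on a ball is constant on hyperplane sections, so it cannot be localized at an interior point. On a sphere its level sets shrink to the point $y_j$. One feature can therefore carry either a whole family of waves or a single bump at an arbitrary place. We show that combining these two uses is optimal.

\section{Main Results on Rates of Approximation}\label{main}

Let $\|\cdot\|_p$ be the $L_p$ norm for the normalized surface measure $\s_d$ on $\sph$, and let $\Delta_0$ be the Laplace--Beltrami operator. The space $W^r_p(\sph)$ has the norm $\|f\|_{W^r_p}=\|(I-\Delta_0)^{r/2}f\|_p$. We study
$$
E_m(f)_q=\inf_{h\in\CR_m}\|f-h\|_q,\qquad \CE_m(r,p,q)=\sup_{\|f\|_{W^r_p}\le1}E_m(f)_q .
$$
Positive constants $c,C$, and those implied by $\asymp$, may depend on $d$ and on exponents such as $r,p,q$. They never depend on $m$, on a polynomial degree, or on $f$.

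For $1\le p,q\le\infty$ put
$$
\kappa=\left(\frac1p-\max\left\{\frac1q,\frac12\right\}\right)_+,\qquad
\alpha_q=\max\left\{\frac12,\ \frac{d-1}{2(d-2)}-\frac1q\right\}.
$$
Let $\vartheta=0$ if $q\le\max\{p,2\}$, and $\vartheta=\min\bigl\{1,\frac{1/p-1/q}{1/2-1/q}\bigr\}$ otherwise. The threshold for the regularity index is
\begin{equation}\label{r0}
r_0=(d-1)\kappa+(d-2)\alpha_q\vartheta .
\end{equation}
We always have $(d-1)(1/p-1/q)_+\le r_0\le (d-1)/p$. The first inequality is an equality when $q\le\max\{p,2\}$ or $q=\infty$. In these cases, $r>r_0$ says only that $W^r_p(\sph)$ is compactly embedded in $L_q$.

Our first main result gives the exact order. All the theorems are proved in Section \ref{proofs}.

\begin{thm}\label{thm1}
Let $d\ge3$, $1\le p,q\le\infty$ and $r>r_0$. Then
$$
\CE_m(r,p,q)\asymp m^{-\frac{r-\kappa}{d-2}},\qquad m\in\NN .
$$
\end{thm}

\begin{remark}
For uniform approximation the answer is complete. For every $r>(d-1)/p$,
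$$
\CE_m(r,p,\infty)\asymp
\begin{cases}
m^{-\frac{r}{d-2}}, & \hbox{if}\ 2\le p\le\infty,\\
m^{-\frac{r-1/p+1/2}{d-2}}, & \hbox{if}\ 1\le p\le2 .
\end{cases}
$$
So the mismatch between $L_2$ and $L_\infty$ costs nothing. The extreme mismatch between $L_1$ and $L_\infty$ costs half a derivative in every dimension, whereas the Sobolev embedding costs $d-1$ derivatives.
\end{remark}

Our second result shows that the threshold \eqref{r0} marks a real change of behavior.

\begin{thm}\label{thm2}
Let $\max\{p,2\}<q\le 2d-4$, $\delta=1/p-1/q$ and $(d-1)\delta<r<r_0$. Then for $m\ge2$,
$$
c\,m^{-\gamma}(\log m)^{-\delta}\le\CE_m(r,p,q)\le C m^{-\gamma},\qquad
\gamma=\delta+\frac{2\left(r-(d-1)\delta\right)}{2d-2-q},
$$
and $\gamma<(r-\kappa)/(d-2)$.
\end{thm}

The third result measures what is gained by learning the directions.

\begin{thm}\label{thm3}
Let $d\ge3$, $1\le p\le2$ and $r>(d-1)(1/p-1/2)$. Then
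$$
\inf_{Y\in(\sph)^m}\ \sup_{\|f\|_{W^r_p}\le1}\ \inf_{h\in\CR_Y}\|f-h\|_2
\asymp m^{-\frac{r-(d-1)(1/p-1/2)}{d-2}}\asymp m^{\frac1p-\frac12}\,\CE_m(r,p,2).
$$
\end{thm}

\begin{remark}\label{ball}
Let $\mathbb B$ be the unit ball of $\RR^{d-1}$, and let $p,r$ be as in Theorem \ref{thm3} with $r\in\NN$. Konovalov, Leviatan and Maiorov \cite{KLM} proved that sums of $m$ ridge functions with free directions approximate the unit ball of $W^r_p(\mathbb B)$ in $L_2(\mathbb B)$ with the exact order $m^{-(r-(d-1)(1/p-1/2))/(d-2)}$. Polynomial approximation attains this order with fixed directions. Hence learning the directions does not improve the order on the ball, while on the sphere it gains the factor $m^{-(1/p-1/2)}$.

Euclidean data obtain the same gain after the normalization $z\mapsto(z,1)/\sqrt{1+|z|^2}$. Indeed, extend $F\in W^r_p(\mathbb B)$ to a function supported in $2\mathbb B$ and carry it to $\sph$ by this map. The resulting function satisfies the Jackson inequality in \eqref{JB} below, and this is the only property of $f$ that our upper bounds use.
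\end{remark}

Finally, we obtain the exact order in the depth for the networks \eqref{output}.

\begin{thm}\label{thm4}
Let $2\le S\le d$ and $J\ge\frac{d-1}{S-1}$, and assume the hypotheses of Theorem \ref{thm1}. Then
$$
c\,J^{-\frac{r-\kappa}{d-2}}\le\sup_{\|f\|_{W^r_p}\le1}\ \inf_{h\in\mathfrak H_{J,N}}\|f-h\|_q\le C J^{-\frac{r-\kappa}{d-2}},
$$
with $c,C$ independent of $J$ and $N$. The lower bound holds for every $N$. The upper bound holds for all $N\ge N_0(J,d,r,p,q)$.
\end{thm}

\begin{remark}
For $p=q=\infty$ the order is $J^{-r/(d-2)}$ for every $r>0$. Theorem \ref{thm4} concerns the depth of networks with affine features. It does not bound the width $N$, and hence does not bound the total number of parameters.
\end{remark}

\section{Spherical Analysis for Additive Ridge Functions}

This section collects the classical facts that we need and states the four lemmas on which the theorems rest. The facts given without a reference can be found in \cite{DaiXu, NPW}.

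\subsection{Spherical harmonics and spherical means}

Let $\CH^d_k$ be the space of spherical harmonics of degree $k$ and $\proj_k$ the orthogonal projection onto it. Its dimension $N(k,d)\asymp(k+1)^{d-2}$ increases with $k$. Put $\Pi_n=\bigoplus_{k\le n}\CH^d_k$. The reproducing kernel of $\CH^d_k$ is $Z_k(x,y)=N(k,d)G_k(\la x,y\ra)$, where $G_k$ is the Gegenbauer polynomial with parameter $(d-2)/2$, normalized by $G_k(1)=1$.

Let $\nu$ be the distribution of $t=\la x,y\ra$ under $\s_d$. In the variable $\theta=\arccos t$ its density is a multiple of $\sin^{d-2}\theta$. The polynomials $\sqrt{N(k,d)}\,G_k$ are orthonormal in $L_2(\nu)$, and
\begin{equation}\label{gegen}
G_k(\cos\theta)^2\le C\left((k+1)\sin\theta\right)^{-(d-2)},\qquad 0<\theta<\pi .
\end{equation}
By \eqref{gegen}, the probability measures $N(k,d)G_k^2\,d\nu$ have uniformly bounded densities in $\theta$. So we can fix an interval $I=[-t_0,t_0]$, with $t_0<1$ depending only on $d$, such that for all $k$,
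\begin{equation}\label{muk}
\mu_k:=\int_I G_k^2\,d\nu\ge\frac1{2N(k,d)},\qquad \sup_{t\in I}N(k,d)G_k(t)^2\le C .
\end{equation}

Let $\mathcal A_tw(y)$ be the mean of $w$ over $\{x\in\sph:\la x,y\ra=t\}$. The operator $\mathcal A_t$ acts on $\CH^d_k$ as multiplication by $G_k(t)$, and
\begin{equation}\label{means}
\int_{\sph}w(x)g(\la x,y\ra)\,d\s_d(x)=\int_{-1}^1g(t)\,\mathcal A_tw(y)\,d\nu(t).
\end{equation}
In particular, $\proj_k$ maps $g(\la y,\cdot\ra)$ to a multiple of $Z_k(y,\cdot)$.

We use the spherical maximal theorem of Stein \cite{Stein} and Bourgain \cite{Bourgain} in its form for geodesic spheres. See \cite{SoggeStein} for $d\ge4$ and \cite{Sogge, MSS} for $d=3$.

\begin{prop}\label{maximal}
Let $d\ge3$ and $\CM w(y)=\operatorname{ess\,sup}_{t\in I}|\mathcal A_tw(y)|$. If $\tau>\frac{d-1}{d-2}$, then $\|\CM w\|_\tau\le C\|w\|_\tau$ for all $w\in L_\tau(\sph)$.
\end{prop}

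If $m\ge N(k,d)$, the kernels $Z_k(y_j,\cdot)$ span $\CH^d_k$ for all $Y$ outside the zero set of a nonzero analytic function on $(\sph)^m$. One $Y$ therefore serves all $k\le n$, that is,
\begin{equation}\label{exact}
\Pi_n\subset\CR_Y\quad\hbox{for some}\ Y\in(\sph)^{N(n,d)} .
\end{equation}

\subsection{Near-best approximation and localization}

Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$
L_nf=\sum_{k}\eta(k/n)\proj_kf,\qquad l_n=\sum_k\eta(k/n)N(k,d)G_k .
$$
The operator $L_n$ has the kernel $l_n(\la x,y\ra)$, maps into $\Pi_{2n}$, and fixes $\Pi_n$. It is bounded on every $L_p$ uniformly in $n$, with norm one on $L_2$. It also maps each $\CR_Y$ into itself and makes the profiles polynomials of degree at most $2n$. The Jackson and Bernstein inequalities read
\begin{equation}\label{JB}
\|f-L_nf\|_p\le Cn^{-r}\|f\|_{W^r_p},\qquad \|u\|_{W^r_p}\le Cn^r\|u\|_p\quad(u\in\Pi_n),
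\end{equation}
and the Nikolskii inequality reads
\begin{equation}\label{nik}
\|u\|_q\le Cn^{(d-1)(1/p-1/q)}\|u\|_p,\qquad u\in\Pi_n,\ p\le q .
\end{equation}

We have $l_n(1)\asymp\|l_n\|^2_{L_2(\nu)}\asymp n^{d-1}$. The ridge function $\phi_x=l_n(\la x,\cdot\ra)/l_n(1)$ is a bump at $x$:
\begin{equation}\label{bump}
\phi_x(x)=1,\qquad|\phi_x(z)|\le C\left(1+n\arccos\la x,z\ra\right)^{-d}.
\end{equation}
Let $X\subset\sph$ be $c/n$-separated, let $|\cdot|_p$ be the $\ell_p$ norm on $\RR^X$, and put $f_v=\sum_{x\in X}v_x\phi_x$. The standard consequences of \eqref{bump} are, for $1\le p\le\infty$,
\begin{equation}\label{MZ}
\|f_v\|_p\le Cn^{-\frac{d-1}p}|v|_p,\qquad \bigl|\,u|_X\bigr|_p\le Cn^{\frac{d-1}p}\|u\|_p\quad(u\in\Pi_{4n}).
\end{equation}

The first lemma uses each feature as one bump. It is the usual thresholding estimate for localized frames \cite{NPW}.

\begin{lem}\label{lem:local}
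Let $1\le p\le q\le\infty$, $n\in\NN$, $m>0$ and $f\in\Pi_n$. There is $h\in\CR_m\cap\Pi_{2n}$ such that
$$
\|f-h\|_q\le C\left(n^{d-1}/m\right)^{1/p-1/q}\|f\|_p .
$$
\end{lem}

\subsection{Discretization with an adapted density}

The second lemma uses each feature as a family of waves. It replaces $n^{d-1}$ by $n^{d-2}$, with no logarithmic factor even for $q=\infty$.

\begin{lem}\label{lem:disc}
Let $2<q\le\infty$. Take $\alpha=\alpha_q$ if $q<\infty$, and any $\alpha>\alpha_\infty$ if $q=\infty$. Then for $n\in\NN$, $m>0$ and $f\in\Pi_n$,
$$
E_m(f)_q\le C\left(n^{d-2}/m\right)^{\alpha}\|f\|_2 .
$$
\end{lem}

As in \cite{FFHZ}, we prove it by writing $f$ as an integral of ridge functions and sampling the directions. Here the profiles vary with the direction and the sampling density depends on $f$. Proposition \ref{maximal} yields a density for which the sampling error is under control in $L_q$, apart from a remainder that is small in $L_2$. That remainder is then treated in the same way.

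\subsection{Polynomials that resist ridge approximation}

Lower bounds must allow for nearly coincident directions and for huge profiles that cancel. We therefore work with subspaces and never estimate the profiles. For a given $n$, let
$$
V_Y=\bigoplus_{k=0}^{4n}V_{Y,k},\qquad V_{Y,k}=\operatorname{span}\{Z_k(y_j,\cdot):1\le j\le m\}.
$$
This is the space of members of $\CR_Y$ with polynomial profiles of degree at most $4n$, and $\dim V_Y\le5nm$. Let $P_Y$ be the orthogonal projection onto $V_Y$.

\begin{lem}\label{lem:net}
There is $C_0=C_0(d)$ with the following property. For integers $n\ge2$ and $1\le m\le n^{d-2}$, there is a family $\CV$ of at most $n^{C_0m}$ spaces $V_Y$ such that
$$
\min_{V\in\CV}\dist(f,V)_q\le CE_m(f)_q+Cn^{-1}\|f\|_q,\qquad f\in\Pi_{2n},\ 1\le q\le\infty .
$$
\end{lem}

\begin{lem}\label{lem:hard}
For every sufficiently large $m\in\NN$, each of the following holds for some $n$ and some nonzero $f\in\Pi_{2n}$.
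\begin{enumerate}
\item[(a)] $n\asymp m^{1/(d-2)}$ and $E_m(f)_1\ge c\|f\|_\infty$.
\item[(b)] $n\asymp m^{1/(d-2)}$ and $E_m(f)_2\ge c\,n^{1/p-1/2}\|f\|_p$ for $1\le p\le2$.
\item[(c)] For a given $2<q<2d-2$, $n\asymp m^{2/(2d-2-q)}$ and
$$
E_m(f)_q\ge c\left(\frac{n^{d-1}}{m\log m}\right)^{1/p-1/q}\|f\|_p\qquad\hbox{for}\ 1\le p\le q .
$$
\end{enumerate}
\end{lem}

Part (b) is the delicate one. Every sum of $m$ bumps lies in $\CR_m$. We shall place only a constant multiple of $m$ bumps so that their sum stays far from all of $\CR_m$.

\section{Comparison with Related Work}

For {\bf deep CNNs} on spheres, \cite{FFHZ} gave the uniform rate $J^{-\min\{r/(2(d-1+\tau)),1/2\}}$ on $W^r_\infty(\sph)$, with $\tau>0$ arbitrarily small and $O(J)$ parameters. Feng, Huang and Zhou \cite{FHZ} obtained $J^{-r/(d-1)}$ when smoothness and error are measured in the same $L_p$ norm. CNNs that use the nonlinearity of the convolutional layers for bit extraction can be faster in the depth \cite{Shen}, and our lower bounds do not apply to them. These architectures are compared in \cite{YFZ}.

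For {\bf ridge functions on a ball} of dimension $d-1$, the order $m^{-r/(d-2)}$ was found by Maiorov \cite{Maiorov99} for $p=q=2$. It was extended to $q\le p$ in \cite{GMMR, Maiorov10, Geuchen}. The case $p<q=2$ is the result of \cite{KLM} quoted in Remark \ref{ball}. On the sphere, Lin, Cao and Xu \cite{LCX} obtained the order $m^{-r/(d-2)}$ for $p=q=2$, so the two domains behave alike in that case. The part $q\le p$ of Theorem \ref{thm1} follows the method of these papers, namely polynomial approximation and the counting of sign patterns. Our contribution is the range $p<q$, in which the two domains differ.

By a theorem of Maiorov and Pinkus \cite{MP}, there is one activation function for which three neurons approximate any continuous ridge function arbitrarily well. So Theorem \ref{thm1} also gives the best order attainable by {\bf shallow networks} on the sphere, over all continuous activation functions. For ReLU$^k$ networks on a ball, Mao, Siegel and Xu \cite{MSX} treat one value of $r$ with $p=2$, $q=\infty$ and pose the range $p<q$ as an open problem. Wang \cite{Wang} treats critical Besov classes. Those papers count neurons with a prescribed activation, which is a different problem from ours.

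Several ideas in our proofs come from elsewhere. That passing from $L_2$ to $L_\infty$ can be free is known for Kolmogorov widths \cite{Kashin} and for sparse trigonometric approximation \cite{DT}. Random sampling of an integral representation is Maurey's method, see \cite{Barron}. The repeated correction of an error that is small in $L_2$ follows \cite{dLKK}. Approximation from finite families of subspaces was studied in \cite{Temlyakov}. In the proof of Lemma \ref{lem:hard}, we decouple a quadratic form as in \cite{BT} and average over sparse vectors as in \cite{Gluskin}. The steps particular to our problem are the choice of the sampling density through the spherical maximal function and the two estimates that prove Lemma \ref{lem:hard}(b).

\section{Proof of the Main Results}\label{proofs}

We prove the four lemmas first and then combine them.

\subsection{Proving the lemmas on localization and discretization}

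\begin{proof}[Proof of Lemma \ref{lem:local}]
There is a cubature formula that is exact on $\Pi_{3n}$, with a $c/n$-separated set $X$ of nodes and weights $\lambda_x\asymp n^{-(d-1)}$ \cite{DaiXu, NPW}. Applying it to the integral $f=L_nf$ gives $f=f_v$ with $v_x=\lambda_xl_n(1)f(x)$. By \eqref{MZ}, $|v|_p\le Cn^{(d-1)/p}\|f\|_p$. Let $v'$ keep the $\lfloor m\rfloor$ entries of $v$ that are largest in modulus. Then $|v-v'|_\infty\le m^{-1/p}|v|_p$, and hence $|v-v'|_q\le m^{1/q-1/p}|v|_p$. By \eqref{MZ}, $h=f_{v'}$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:disc}]
Write $K=n^{d-2}/m$. Until Step 5, $m$ is an integer with $1\le m\le n^{d-2}$, and $\|f\|_2=1$. We first show that for every $0<\ve<1$ there is a decomposition
\begin{equation}\label{onestep}
f=h+e_1+e_2,\qquad h\in\CR_m,\quad\|e_1\|_q\le C_\ve K^\alpha,\quad\|e_2\|_2\le\ve .
\end{equation}

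In Steps 1--3 we assume $q<\infty$. Put
$$
\Lambda=n^{\frac{d-1}2-\frac1q}\,m^{\frac1q-1},\qquad T=\left(n^{d-1}/m\right)^{\frac12-\frac1q}.
$$
Comparing the powers of $n$ and $m$ gives $\Lambda T^{d-3}=K^{\frac{d-1}2-\frac{d-2}q}\le K^{(d-2)\alpha}$. So $\min\{\Lambda,T\}\le K^\alpha$. If $T\le K^\alpha$, then Lemma \ref{lem:local} gives \eqref{onestep} with $e_2=0$. We may therefore assume that $\Lambda\le K^\alpha$.

{\it Step 1: an integral representation.} For $y\in\sph$ define
$$
Q_y=\sum_{k=0}^n\mu_k^{-1}\proj_kf(y)\,G_k,\qquad g_y=\mathbf 1_IQ_y,\qquad a(y)=\|Q_y\|_{L_2(\nu)} .
$$
By \eqref{means} and the definition of $\mu_k$,
\begin{equation}\label{rep}
\int_{\sph}g_y(\la x,y\ra)\,d\s_d(y)=\sum_{k=0}^n\mu_k^{-1}\int_IG_k^2\,d\nu\ \proj_kf(x)=f(x).
\end{equation}
Orthogonality and the first bound in \eqref{muk} give
\begin{equation}\label{abound}
\|a\|_2^2=\sum_{k=0}^n\frac{\|\proj_kf\|_2^2}{\mu_k^2N(k,d)}\le Cn^{d-2}.
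\end{equation}
The Cauchy--Schwarz inequality and the second bound in \eqref{muk} give $\sup|g_y|\le C\sqrt n\,a(y)$. Hence
\begin{equation}\label{gq}
\int|g_y|^q\,d\nu\le Cn^{q/2-1}a(y)^q .
\end{equation}

{\it Step 2: the sampling density.} Let $\mathcal D$ be the convex set of probability densities on $\sph$ that are bounded away from zero. For $\rho\in\mathcal D$ define the bounded function
$$
v_\rho(x)=\int_{\sph}\frac{g_y(\la x,y\ra)^2}{\rho(y)}\,d\s_d(y).
$$
Let $u=q/(q-2)$ be the exponent conjugate to $q/2$, and let $\tau=2\alpha u=\alpha/(1/2-1/q)$. The definition of $\alpha_q$ shows that $\tau\ge u$ and $\tau>\frac{d-1}{d-2}$. For a number $0<\ve'<1$ to be chosen, put
$$
\omega=(\ve'/K)^{2\alpha}<1,\qquad\mathcal W=\{w:\ 0\le w\le1,\ \|w\|_u\le\omega\}.
$$
For $w\in\mathcal W$, Proposition \ref{maximal} gives $\|\CM w\|_1\le C\|w\|_\tau\le C\omega^{u/\tau}=C\ve'/K$. Take $\rho$ proportional to $\CM w+\ve'/K$. By \eqref{means} and \eqref{abound},
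$$
\int wv_\rho\,d\s_d\le\int\frac{a^2\,\CM w}{\rho}\,d\s_d\le\|a\|_2^2\left(\|\CM w\|_1+\frac{\ve'}K\right)\le C\ve'm .
$$

The integral $\int wv_\rho\,d\s_d$ is convex in $\rho\in\mathcal D$. It is linear and weakly continuous in $w$ on the convex, weakly compact set $\mathcal W\subset L_2$. By the minimax theorem \cite{Fan}, a single $\rho\in\mathcal D$ satisfies the last bound for all $w\in\mathcal W$, with a larger constant. Replacing $\rho$ by $\frac12(\rho+a/\|a\|_1)$ at most doubles $v_\rho$. We thus obtain $\rho\in\mathcal D$ such that, with $v=v_\rho$,
\begin{equation}\label{rho}
\rho\ge\frac a{2\|a\|_1},\qquad\sup_{w\in\mathcal W}\int wv\,d\s_d\le B:=C\ve'm .
\end{equation}

Let $F$ be a set of measure $\omega^u$ on which $v$ takes its largest values. We claim that
\begin{equation}\label{split}
\int_Fv\,d\s_d\le B,\qquad\|v\mathbf 1_{F^c}\|_{q/2}\le B/\omega .
\end{equation}
The first inequality holds because $\mathbf 1_F\in\mathcal W$. It implies $v\le B\omega^{-u}$ outside $F$. Suppose that $R=\|v\mathbf 1_{F^c}\|_{q/2}>B/\omega$, and put $w=\omega(v/R)^{q/2-1}\mathbf 1_{F^c}$. Then $\|w\|_u=\omega$ and $w\le\omega^{1-(u-1)(q/2-1)}=1$, so $w\in\mathcal W$. But $\int wv\,d\s_d=\omega R>B$, contrary to \eqref{rho}. This proves \eqref{split}.

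{\it Step 3: sampling.} Draw $y_1,\ldots,y_m$ independently from $\rho\,d\s_d$ and put
$$
h(x)=\frac1m\sum_{j=1}^m\frac{g_{y_j}(\la x,y_j\ra)}{\rho(y_j)},\qquad e_1=(f-h)\mathbf 1_{F^c},\qquad e_2=(f-h)\mathbf 1_F .
$$
By \eqref{rep}, $h(x)$ has mean $f(x)$ and variance at most $v(x)/m$. So \eqref{split} gives $\EE\|e_2\|_2^2\le C\ve'$.

Rosenthal's inequality \cite{Rosenthal} bounds the $q$-th moment of a sum of independent centered variables $\xi_j$ by $C(\sum\EE\xi_j^2)^{q/2}+C\sum\EE|\xi_j|^q$. Therefore
$$
\EE|f(x)-h(x)|^q\le C\left(\frac{v(x)}m\right)^{q/2}+Cm^{1-q}\int_{\sph}\frac{|g_y(\la x,y\ra)|^q}{\rho(y)^{q-1}}\,d\s_d(y).
$$
We integrate over $x\in F^c$ and use \eqref{abound}--\eqref{split} to get
$$
\EE\|e_1\|_q^q\le C\left(\frac B{m\omega}\right)^{q/2}+Cm^{1-q}n^{q/2-1}\|a\|_1^q\le C_{\ve'}K^{\alpha q}+C\Lambda^q .
$$
By Markov's inequality, there is a sample for which both $\|e_1\|_q^q$ and $\|e_2\|_2^2$ are at most three times their expectations. Since $\Lambda\le K^\alpha$, taking $\ve'$ to be a small multiple of $\ve^2$ proves \eqref{onestep} for $q<\infty$.

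{\it Step 4: the uniform norm.} Let $\alpha>\alpha_\infty$. Choose a finite $q_1>2$ with $\alpha_{q_1}q_1/(q_1-2)\le\alpha$, and apply \eqref{onestep} with $q_1$ and $\ve/2$. For $\lambda>0$,
$$
\left\|e_1\mathbf 1_{\{|e_1|>\lambda\}}\right\|_2^2\le\lambda^{2-q_1}\|e_1\|_{q_1}^{q_1}.
$$
This is at most $\ve^2/4$ when $\lambda=C_\ve K^\alpha$ with $C_\ve$ large. Moving this part of $e_1$ into $e_2$ proves \eqref{onestep} for $q=\infty$.

{\it Step 5: iteration.} Let $e(n,m)$ be the supremum of $E_m(f)_q$ over $f\in\Pi_n$ with $\|f\|_2\le1$. Since $(d-1)(1/2-1/q)\le(d-2)\alpha$, the inequality \eqref{nik} gives $e(n,m)\le CK^\alpha$ for $0<m\le1$.

We prove $e(n,m)\le C_*K^\alpha$ by induction on the integer $m$, for all $n$ with $n^{d-2}\ge m$ at once. Let $m\ge2$ and $m'=\lfloor m/2\rfloor\ge m/3$. Apply \eqref{onestep} with $m'$ terms and write $f=L_nh+L_ne_1+L_ne_2$. Here $L_nh\in\CR_{m'}$, $L_ne_2\in\Pi_{2n}$ and $\|L_ne_2\|_2\le\ve$. Hence
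$$
e(n,m)\le CC_\ve(3K)^\alpha+\ve\,e(2n,m')\le CC_\ve(3K)^\alpha+\ve\,C_*\left(3\cdot2^{d-2}K\right)^\alpha .
$$
The induction closes if we take $\ve=\frac12(3\cdot2^{d-2})^{-\alpha}$ and then $C_*$ large.

Rounding down covers real $m\in[1,n^{d-2}]$. If $n^{d-2}<m<N(n,d)$, then $K\ge c$ and we use the bound for $n^{d-2}$ terms. If $m\ge N(n,d)$, then $e(n,m)=0$ by \eqref{exact}. This proves Lemma \ref{lem:disc}.
\end{proof}

\subsection{Proving the lemmas on lower bounds}

\begin{proof}[Proof of Lemma \ref{lem:net}]
The space $V_Y$ is spanned by the functions $\la y_j,\cdot\ra^k$ with $j\le m$ and $k\le4n$. In a fixed orthonormal basis of $\Pi_{4n}$, their coordinate vectors are polynomials in $Y\in\RR^{md}$ of degree at most $4n$. Take a point of $(\sph)^m$ at which $\dim V_Y$ is maximal, and select coordinate vectors that form a basis there. Let $U(Y)$ be the matrix with these columns, and let $Q=\det U^TU$.

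The polynomial $Q$ is positive on a dense subset $\mathcal G$ of the connected analytic manifold $(\sph)^m$. For $Y\in\mathcal G$ we have $P_Y=U(U^TU)^{-1}U^T$. So the entries of $P_Y$ lie in $[-1,1]$ and have the form $Q_{ab}/Q$, where $Q_{ab}$ and $Q$ are polynomials of degree at most $40n^2m$.

Put $L=n^d\dim\Pi_{4n}$ and consider the polynomials $LQ_{ab}-iQ$ with integers $|i|\le L$. Their number and their degrees are at most $n^{C}$. By Warren's theorem \cite{Warren}, $k$ polynomials of degree at most $l$ in $md$ variables have at most $(Ckl)^{md}$ sign patterns, zeros included. So at most $n^{C_0m}$ patterns occur on $\mathcal G$. Choose one $Y'\in\mathcal G$ for each of them, and let $\CV$ consist of the spaces $V_{Y'}$. If $Y\in\mathcal G$ has the same pattern as $Y'$, then the entries of $P_Y$ and $P_{Y'}$ differ by at most $1/L$. Hence $\|P_Y-P_{Y'}\|_{2\to2}\le n^{-d}$.

Now let $f\in\Pi_{2n}$. It suffices to consider $h\in\CR_Y$ with $\|f-h\|_q\le\|f\|_q$. Then $u=L_{2n}h\in V_Y$ satisfies $\|f-u\|_q\le C\|f-h\|_q$ and $\|u\|_q\le C\|f\|_q$. A small change of the directions changes $u$ arbitrarily little, so we may assume $Y\in\mathcal G$. By \eqref{nik},
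$$
\|u-P_{Y'}u\|_q=\|(P_Y-P_{Y'})u\|_q\le Cn^{\frac{d-1}2-d}\|u\|_q\le Cn^{-1}\|f\|_q .
$$
The lemma follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
All three examples have the form $f_v$. By \eqref{bump}, we can fix a constant $A$ such that, for every $A/n$-separated set $X$, the off-diagonal entries of the matrix $(|\phi_x(z)|)_{x,z\in X}$ have row and column sums at most $1/8$. With \eqref{MZ}, this gives
\begin{equation}\label{stable}
\bigl|\,f_v|_X-v\bigr|_p\le\tfrac18|v|_p,\qquad\|f_v\|_p\asymp n^{-\frac{d-1}p}|v|_p,\qquad1\le p\le\infty .
\end{equation}

Given an integer $1\le s\le cn^{d-1}$, choose $s$ caps of radius $cs^{-1/(d-1)}$, at mutual distances at least $cs^{-1/(d-1)}$, inside one cap of radius $\pi/4$. In the $i$-th cap choose a block $X_i$ of $\ell\asymp n^{d-1}/s$ points, so that $X=\bigcup_iX_i$ is $A/n$-separated. Then $M:=|X|=s\ell\asymp n^{d-1}$. These constants do not depend on $s$ or $n$. A {\it transversal} is an element $(x_1,\ldots,x_s)$ of $X_1\times\cdots\times X_s$.

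In each part below, $C_1$ is a large constant, $m\le n^{d-2}$, and $\CV$ is the family of Lemma \ref{lem:net}.

\medskip
{\it Part (a).} Take $s=1$, and let $n$ be the least integer with $n^{d-2}\ge C_1m$. Given $0<\ve<1$, we can choose $C_1$ so that every $V\in\CV$ has dimension at most $5nm\le\ve M$. By Sauer's lemma, the functions $u\in V$ produce at most $(e/\ve)^{\ve M}$ sets $\{x\in X:u(x)>0\}$. Since $m\log n=o(M)$, all the spaces in $\CV$ together produce fewer than $e^{M/8}$ such sets, provided that $\ve$ is small and $m$ is large.

By Hoeffding's inequality, a random $v\in\{-1,1\}^X$ is within Hamming distance $M/4$ of a given sign vector with probability at most $e^{-M/8}$. So some $v$ satisfies $\bigl|v-u|_X\bigr|_1\ge M/4$ for all $u\in V\in\CV$. By \eqref{stable} and \eqref{MZ}, $\dist(f_v,V)_1\ge c$ for all $V\in\CV$, while $\|f_v\|_\infty\le C$. Lemma \ref{lem:net} now gives (a).

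\medskip
{\it Part (b).} Take $s=C_1m$ with $C_1\in\NN$, and let $n$ be the least integer with $n^{d-2}\ge s$. Then $\ell\ge cn$. Put $\psi_x=\phi_x/\|\phi_x\|_2$. By \eqref{stable} and duality, there is a constant $C_2\ge1$, independent of $C_1$, such that for $v\in\RR^X$ and $u\in L_2$,
\begin{equation}\label{riesz}
C_2^{-1}|v|_2^2\le\Bigl\|\sum_{x\in X}v_x\psi_x\Bigr\|_2^2\le C_2|v|_2^2,\qquad\sum_{x\in X}\la u,\psi_x\ra^2\le C_2\|u\|_2^2 .
\end{equation}
We look for a transversal such that $f=\sum_i\psi_{x_i}$ has a small projection onto every $V_Y\in\CV$. We treat separately the two sums in
\begin{equation}\label{twosums}
\|P_Yf\|_2^2=\sum_i\|P_Y\psi_{x_i}\|_2^2+\sum_{i\ne j}\la P_Y\psi_{x_j},\psi_{x_i}\ra .
\end{equation}

{\it The diagonal sum is small for every $Y$ and every transversal.} In terms of the unit vectors $z_{k,x}=Z_k(x,\cdot)/\sqrt{N(k,d)}$ we have
\begin{equation}\label{psi}
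\psi_x=\sum_{k=0}^{2n}c_kz_{k,x},\qquad c_k^2\le C\,N(k,d)\,n^{-(d-1)} .
\end{equation}
Let $\theta_{ij}\le\pi/2$ be the geodesic distance between $x_i$ and $x_j$. For fixed $i$, at most $Cs\theta^{d-1}$ indices $j\ne i$ satisfy $\theta_{ij}\le\theta$. Summing over dyadic values of $\theta$ gives $\sum_{j\ne i}\theta_{ij}^{-(d-2)}\le Cs$. By \eqref{gegen} and $s\le n^{d-2}$, the operator $\Gamma_k=\sum_iz_{k,x_i}\otimes z_{k,x_i}$ on $\CH^d_k$ satisfies, for $k\le2n$,
$$
\|\Gamma_k\|_{HS}^2=\sum_{i,j}G_k(\la x_i,x_j\ra)^2\le s+\frac{Cs^2}{(k+1)^{d-2}}\le Cs\left(\frac n{k+1}\right)^{d-2}.
$$
The restriction of $P_Y$ to $\CH^d_k$ is a projection of rank at most $m$, so its Hilbert--Schmidt norm is at most $\sqrt m$. Thus $\sum_i\|P_Yz_{k,x_i}\|_2^2=\operatorname{tr}(P_Y\Gamma_k)\le\sqrt m\,\|\Gamma_k\|_{HS}$. With \eqref{psi}, this yields
\begin{equation}\label{diag}
\sum_i\|P_Y\psi_{x_i}\|_2^2\le C\sqrt{ms}\ \frac1n\sum_{k=0}^{2n}\left(\frac{k+1}n\right)^{\frac{d-2}2}\le C_3\sqrt{ms},
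\end{equation}
where $C_3$ is independent of $C_1$.

{\it The off-diagonal sum is large for very few transversals.} Put $\ve=1/(8C_2)$ and $\beta=\ve^2/(64C_2^2)$. Fix $Y$, and call a transversal bad if the second sum in \eqref{twosums} exceeds $\ve s$. For a bad transversal, averaging over all subsets $D\subset\{1,\ldots,s\}$ shows that some $D$ satisfies
$$
\sum_{i\in D}\la u,\psi_{x_i}\ra\ge\frac{\ve s}4,\qquad\hbox{where}\quad u=P_Y\sum_{j\notin D}\psi_{x_j}.
$$
By \eqref{riesz}, $\sum_{x\in X}\la u,\psi_x\ra^2\le C_2^2s$. So the set $H=\{x\in X:\la u,\psi_x\ra\ge\ve/8\}$ has at most $s/\beta$ elements. Let $D'=\{i\in D:x_i\in H\}$. Then
$$
\frac{\ve s}8\le\sum_{i\in D'}\la u,\psi_{x_i}\ra\le C_2\sqrt{s\,|D'|},
$$
and hence $|D'|\ge\beta s$.

A bad transversal can therefore be described in three stages. First give $D'\subset D$, in at most $3^s$ ways. Next give the points $x_i$ with $i\notin D'$, in at most $\ell^{(1-\beta)s}$ ways. These data determine $u$ and $H$. Finally give the subset $\{x_i:i\in D'\}$ of $H$, in at most $2^{s/\beta}$ ways. As $\ell\ge cn$, the proportion of bad transversals is at most
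$$
\left(3\cdot2^{1/\beta}\,\ell^{-\beta}\right)^s\le n^{-\beta s/2}
$$
when $n$ is large.

Now fix $C_1$ so that $\beta C_1/2>C_0$ and $C_3/\sqrt{C_1}\le\ve$. Since $|\CV|\le n^{C_0m}$, some transversal is not bad for any $V_Y\in\CV$. For this transversal, \eqref{riesz}, \eqref{twosums} and \eqref{diag} give
$$
\|P_Yf\|_2^2\le2\ve s\le\tfrac14\|f\|_2^2\qquad\hbox{for all}\ V_Y\in\CV .
$$
By Lemma \ref{lem:net}, $E_m(f)_2\ge c\|f\|_2$. By \eqref{stable}, $\|f\|_2\asymp(n^{d-1}/s)^{1/p-1/2}\|f\|_p$. Since $n^{d-1}/s\asymp n$, this proves (b).

\medskip
{\it Part (c).} Let $n$ be the least integer with $n^{2d-2-q}\ge C_1m^2$, and let $s=\lceil C_1m\log n\rceil$. For large $m$ we have $m\le n^{d-2}$ and $m\le s\le cn^{d-1}$. Choose a random $v\in\RR^X$ by placing a random sign at one uniformly chosen point of each block, independently, and zeros elsewhere.

Fix $V\in\CV$, let $W=V|_X\subset\RR^X$, and let $P$ be the orthogonal projection of $\RR^X$ onto $W$. Then $\EE|Pv|_2^2=\ell^{-1}\dim W\le5nms/M$. If some $w\in W$ satisfies $|v-w|_q\le\frac12s^{1/q}$, then H\"older's inequality gives
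$$
\frac s2\le\la v,w\ra\le|Pv|_2\,|w|_2\le\frac32\,|Pv|_2\,M^{\frac12-\frac1q}s^{\frac1q}.
$$
By Markov's inequality, this event has probability at most
$$
45\,nm\,s^{\frac2q-1}M^{-\frac2q}\le C\left(m^2/n^{2d-2-q}\right)^{1/q}\le\frac12
$$
when $C_1$ is large. So the set $\Omega$ of all $v$ with $\dist(v,W)_{\ell_q}>\frac12s^{1/q}$ has probability at least $1/2$.

In a product of $s$ probability spaces, the points at Hamming distance more than $t$ from such a set have probability at most $2e^{-t^2/s}$ \cite[Proposition 2.1.1]{Talagrand}. Take $t=8^{-q}s$. Changing at most $t$ blocks moves $v$ by at most $2t^{1/q}=\frac14s^{1/q}$ in $\ell_q$. Hence $\dist(v,W)_{\ell_q}\ge\frac14s^{1/q}$, except with probability $2\exp(-64^{-q}s)$.

If $C_1\ge64^q(C_0+1)$, a union bound gives one $v$ for which this holds for all $V\in\CV$. By \eqref{stable} and \eqref{MZ}, $\dist(f_v,V)_q\ge c\|f_v\|_q$ for all $V\in\CV$. Lemma \ref{lem:net} gives $E_m(f_v)_q\ge c\|f_v\|_q$. Finally, $\|f_v\|_q\asymp(n^{d-1}/s)^{1/p-1/q}\|f_v\|_p$ and $s\asymp m\log m$. This proves (c) and completes the proof of Lemma \ref{lem:hard}.
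\end{proof}

\subsection{General error bounds}

Lemmas \ref{lem:local} and \ref{lem:disc} combine into a bound for every pair of norms.

\begin{prop}\label{general}
Let $1\le p,q\le\infty$. Take $\alpha=\alpha_q$ if $q<\infty$, and any $\alpha>\alpha_\infty$ if $q=\infty$. Then for $n\in\NN$, $m>0$ and $f\in\Pi_n$,
\begin{equation}\label{genbound}
E_m(f)_q\le C\left(n^{d-1}/m\right)^{\kappa}\left(n^{d-2}/m\right)^{\alpha\vartheta}\|f\|_p .
\end{equation}
\end{prop}

\begin{proof}
If $q\le p$, we approximate by zero. If $p<q\le2$, the bound is Lemma \ref{lem:local}. If $p\le2<q$, we apply Lemma \ref{lem:local} with $m/2$ terms and the norms $L_p$, $L_2$. We then apply Lemma \ref{lem:disc} with $m/2$ terms to the remainder, which lies in $\Pi_{2n}$.

Let $2<p<q$ and $\|f\|_p=1$, and write $K=n^{d-2}/m$. For $\lambda>0$ put $f'=f\mathbf 1_{\{|f|>\lambda\}}$ and $f''=f-f'$. Then $\|f'\|_2\le\lambda^{1-p/2}$, $\|f''\|_q\le\lambda^{1-p/q}$ and $f=L_nf'+L_nf''$. Lemma \ref{lem:disc}, applied to $L_nf'$, gives
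$$
E_m(f)_q\le CK^\alpha\lambda^{1-p/2}+C\lambda^{1-p/q}.
$$
When $\lambda^{p(1/2-1/q)}=K^\alpha$, both terms equal $CK^{\alpha\vartheta}$.
\end{proof}

\subsection{Proving the main results}

For $\|f\|_{W^r_p}\le1$, put $f_0=L_1f$ and $f_i=L_{2^i}f-L_{2^{i-1}}f$ for $i\ge1$. By \eqref{JB},
\begin{equation}\label{blocks}
f_i\in\Pi_{2^{i+1}},\qquad\|f_i\|_p\le C2^{-ir}.
\end{equation}
By \eqref{nik}, the series $\sum_if_i$ converges to $f$ in $L_q$ whenever $r>(d-1)(1/p-1/q)_+$. Since the errors decrease with $m$, it suffices to prove upper bounds with $Cm$ terms, and lower bounds for large $m$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Choose $\alpha$ in Proposition \ref{general} so that $r_1:=(d-1)\kappa+(d-2)\alpha\vartheta<r$. Put $b=\kappa+\alpha\vartheta=(r_1-\kappa)/(d-2)$, and fix $\ve>0$ with $\ve b<r-r_1$. Take $i_0\ge0$ with $2^{i_0(d-2)}\asymp m$. By \eqref{exact}, $\sum_{i\le i_0}f_i\in\CR_{Cm}$.

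For $i>i_0$ we approximate $f_i$ from $\CR_{m_i}$, where $m_i=m2^{-\ve(i-i_0)}$. Only finitely many of these classes are nonzero, and $\sum_im_i\le Cm$. By \eqref{genbound} and \eqref{blocks},
$$
E_{Cm}(f)_q\le C\sum_{i>i_0}2^{-i(r-r_1)}m_i^{-b}\le C2^{-i_0(r-r_1)}m^{-b}\le Cm^{-\frac{r-\kappa}{d-2}} .
$$

For the lower bound, by the Bernstein inequality it is enough to find $n\asymp m^{1/(d-2)}$ and a nonzero $f\in\Pi_{2n}$ with $E_m(f)_q\ge c\,n^\kappa\|f\|_p$. Lemma \ref{lem:hard}(a) provides them if $\kappa=0$, and Lemma \ref{lem:hard}(b) does if $p<2\le q$.

In the remaining case $p<q<2$, take $f$ from Lemma \ref{lem:hard}(b) with $2m$ in place of $m$. For $h\in\CR_m$ we have $L_{2n}h\in\CR_m$ and $f-L_{2n}h=L_{2n}(f-h)\in\Pi_{4n}$. Lemma \ref{lem:local}, applied to this polynomial with the norms $L_q$, $L_2$, gives
$$
c\,n^{\frac1p-\frac12}\|f\|_p\le E_{2m}(f)_2\le Cn^{\frac1q-\frac12}\|f-h\|_q .
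$$
Hence $E_m(f)_q\ge c\,n^{1/p-1/q}\|f\|_p$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Here $\alpha_q=1/2$. Put $n_*=m^{2/(2d-2-q)}$, so that
$$
\left(n_*^{d-2}/m\right)^{1/2}=\left(n_*^{d-1}/m\right)^{1/2-1/q}.
$$
Let $b=\kappa+\vartheta/2$. Since $\kappa+\vartheta(1/2-1/q)=\delta$, we have
\begin{equation}\label{balance}
n_*^{r_0-r}m^{-b}=n_*^{(d-1)\delta-r}m^{-\delta}=m^{-\gamma}.
\end{equation}
We approximate $f_i$ from $\CR_{m_i}$, where $m_i=m\min\{2^i/n_*,n_*/2^i\}^\ve$. Again $\sum_im_i\le Cm$. Using \eqref{genbound} for $2^i\le n_*$ and Lemma \ref{lem:local} for $2^i>n_*$, we obtain
$$
E_{Cm}(f)_q\le C\sum_{2^i\le n_*}2^{i(r_0-r)}m_i^{-b}+C\sum_{2^i>n_*}2^{i((d-1)\delta-r)}m_i^{-\delta}.
$$
For small $\ve>0$, the terms of both sums decay geometrically as $2^i$ moves away from $n_*$. By \eqref{balance}, the total is at most $Cm^{-\gamma}$.

The lower bound follows from Lemma \ref{lem:hard}(c), the Bernstein inequality and \eqref{balance}. Lastly, $q>2$ implies $n_*>m^{1/(d-2)}$. Since $r<r_0$ and $b=(r_0-\kappa)/(d-2)$, the identity \eqref{balance} shows that $\gamma<(r-\kappa)/(d-2)$.
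\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
By \eqref{blocks} and \eqref{nik}, $\|f-L_nf\|_2\le Cn^{-r+(d-1)(1/p-1/2)}$ when $n$ is a power of two. Together with \eqref{exact}, this gives the upper bound.

Conversely, fix any $Y\in(\sph)^m$. The reproducing property gives
$$
\int_{\sph}\|P_Yz_{k,x}\|_2^2\,d\s_d(x)=\frac{\dim V_{Y,k}}{N(k,d)}\le\frac m{N(k,d)} .
$$
By \eqref{psi}, the mean of $\|P_Y\psi_x\|_2^2$ over $x\in\sph$ is at most $Cm/n^{d-2}$. For a suitable $n\asymp m^{1/(d-2)}$, some $x$ therefore satisfies $\|P_Y\psi_x\|_2\le1/2$. The orthogonal projection onto $\Pi_{4n}$ fixes $\psi_x$ and maps $\CR_Y$ into $V_Y$. So $\dist(\psi_x,\CR_Y)_2\ge1/2$, while $\|\psi_x\|_{W^r_p}\le Cn^{r-(d-1)(1/p-1/2)}$. This proves the first equivalence, and the second follows from Theorem \ref{thm1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Since $S\le d$, there are at most $J+1$ features. So $\mathfrak H_{J,N}\subset\CR_{J+1}$, and Theorem \ref{thm1} gives the lower bound.

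Let $m=\lfloor((S-1)J+1)/d\rfloor$, so that $m\asymp J$. The proofs of Lemma 3 and Theorem 2 in \cite{FFHZ} show that every member of $\CR_m$ with Lipschitz profiles is a uniform limit of members of $\mathfrak H_{J,N}$ as $N\to\infty$. For $h\in\CR_m$, the function $L_nh\in\CR_m$ has polynomial profiles, and
$$
\|f-L_nh\|_q\le\|f-L_nf\|_q+C\|f-h\|_q .
$$
Taking $n$ to be a large power of two and using Theorem \ref{thm1}, we get the upper bound for each $f$ once $N$ is large. The unit ball of $W^r_p(\sph)$ is totally bounded in $L_q$, so one $N_0$ serves for all $f$.
\end{proof}

\section{Conclusion and Discussion}

We have determined the order of approximation of $W^r_p(\sph)$ by additive ridge functions, and with it the best order in the depth for the downsampled CNNs with affine features of \cite{FFHZ}. The result covers every compact embedding into $L_\infty$ and into $L_q$ with $q\le\max\{p,2\}$. It shows that the sphere is more than a convenient domain. When $p<2$, learned features on the sphere achieve an $L_2$ rate that neither fixed features on the sphere nor learned features on a ball can reach.

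Some questions remain. When $\max\{p,2d-4\}<q<\infty$ and $r\le r_0$, we have not determined the exponent. Theorem \ref{thm2} leaves a logarithmic gap and does not include the critical index $r=r_0$. It would also be useful to know the smallest width $N$ for which the order in Theorem \ref{thm4} is attained.

\end{document}
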